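# The Data Rate of Robust Consensus: A Metric Entropy Law for Fixed Bidirectional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many bits per unit time are needed to keep $N$ disturbed integrators close to consensus. The links sense only relative states and deliver bits on a predetermined schedule, without error or delay. Only the average bit rate is limited. The graph, the disturbance bound $\delta$ and a bound on the initial disagreement are known, and the deterministic encoders and controllers are otherwise arbitrary.

For every fixed connected bidirectional graph, we prove that the least total rate guaranteeing asymptotic disagreement $\epsilon$ is, up to universal constant factors,
$$\frac{\delta}{\epsilon}\sum_{r\ge1}\big(\nu(r)-1\big),$$
where $\nu(r)$ is the largest number of agents at pairwise graph distance at least $r$. The sum has order $N\log N$ for a path and $N$ for a square grid. For fixed directed graphs with prescribed link rates, we find the optimal noise-free convergence exponent exactly, and the optimal disturbance gain within a factor $O(\log N)$. As an application, we find the order of the worst-case optimal gain over uniformly quasi-strongly connected switching graphs that are known in advance.

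## 1 Introduction

Agents that sense only their positions relative to one another cannot cancel their disturbances individually. To stay together they need a continuing supply of information. Shi and Johansson [1] asked how much communication is required to withstand a given disturbance, and they answered in terms of connectivity. For the linear consensus protocol, they showed that an input-to-state estimate on the disagreement holds exactly when the switching graph is uniformly quasi-strongly connected. Related connectivity results appear in [2, 3, 4], and the effect of the dimension of a lattice on local linear feedback is studied in [5, 6].

In those works a link carries real numbers. Data-rate theorems [7, 8] count bits instead, and they apply to all coding and control laws. For consensus, quantized relative measurements were analyzed in [9], and finite-rate protocols were constructed in [10, 11, 12]. We are not aware of a result that determines, on a general graph, the rate needed for a prescribed accuracy under persistent disturbances.

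The closest lower bounds concern distributed computation. Cut-set bounds were developed in [13], and total communication was bounded by summing over families of cuts in [14]. Yang, Grover and Kar [15] showed that distortion accumulates when a sum of Gaussian sources is computed along a tree, so that cut-set bounds are not tight. Accumulation is also the source of the extra cost in our problem. Here, however, the graph may contain cycles and the protocol may be interactive. Different digits of one relative state can then travel along different routes, and a bit might conceivably serve several distance scales at once.

The main purpose of this paper is to show that the costs of the different scales nevertheless add. This determines the optimal trade-off between total rate and disturbance gain on every fixed connected bidirectional graph, up to universal constants. A single spanning tree with unequal quantizers attains it. Even a central controller that hears every bit can improve on this tree only by a constant factor. We also treat directed graphs with individual link rates, and switching graphs. All results assume a known network, known bounds on the disturbance and the initial disagreement, and scheduled channels without delay.

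Several tools are borrowed. The protocols use zooming quantizers [16] and a variant of farthest-point traversal [17]. Arborescence packings played a similar role in the study of common randomness [18]. The lower bound uses the dependence-balance idea of Hekstra and Willems [19], together with the cut-and-paste and information-cost methods of communication complexity [20]. The new ingredients are a decomposition of an arbitrary graph across scales and a random disturbance adapted to it.

Section 2 collects preliminaries, and Section 3 states the model and the main results. Sections 4 and 5 contain the proofs for directed and bidirectional graphs. Section 6 treats switching graphs, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $N\ge2$ nodes. An arc $(j,i)$ carries information to $i$. An *arborescence* is a spanning tree directed away from its root, and $\mathcal G$ is *quasi-strongly connected* if it contains one. We use the following theorem of Frank [21].

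**Lemma 1.** *A digraph, possibly with parallel arcs, contains $k$ arc-disjoint arborescences, with unrestricted roots, if and only if the following holds. For all disjoint nonempty node sets $S_1,\dots,S_m$, the numbers of arcs entering the sets $S_l$ sum to at least $k(m-1)$.*

The graph is *bidirectional* if its arcs come in opposite pairs, called edges. For a connected bidirectional graph, $\operatorname{dist}$ denotes shortest-path distance. A set is *$r$-separated* if its pairwise distances are at least $r$, and $\nu(r)$ is the largest size of such a set. Define
$$\mathcal D(\mathcal G)=\sum_{r=1}^{\infty}\big(\nu(r)-1\big).$$
The terms vanish once $r$ exceeds the diameter.

### 2.2 Information

We write $\mathsf H$ for entropy and $I$ for mutual information, both in bits. If an event $A$ has probability at least $1/2$, then
$$I(X;Y\mid A)\le 2I(X;Y\mid \mathbf 1_A)\le2\big(I(X;Y)+1\big).\tag{1}$$

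*Notations:* $\log$ has base two. For $x\in\mathbb R^N$, put $|x|=\max_i|x_i|$ and $\mathcal H(x)=\max_ix_i-\min_ix_i$. We write $a\asymp b$ if $a/b$ lies between two positive universal constants.

## 3 Problem Statement and Main Results

### 3.1 Network, Dynamics and Assumptions

The agents obey
$$\dot x_i(t)=u_i(t)+w_i(t),\qquad i\in\mathcal V,\tag{2}$$
where $u_i$ is the control and $w_i$ is a measurable disturbance. The following assumptions hold throughout.

**A1.** *(Known Bounds)* We have $\mathcal H(x(0))\le H_0$ and $|w(t)|\le\delta$. The design may depend on $\mathcal G$, $H_0$ and $\delta$.

**A2.** *(Scheduled Channels)* A sequence of pairs (time, arc) is fixed in advance. The times are nondecreasing, and each bounded interval contains finitely many pairs. For each pair in turn, one bit is delivered to the head of the arc, without error or delay.

**A3.** *(Relative Information)* A bit sent on $(j,i)$ is a Borel function of the history of $x_j-x_i$ and of the bits already delivered to $i$ or $j$. The control $u_i$ is locally integrable, and $u_i(t)$ depends only on $t$ and the bits delivered to $i$ by time $t$.

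A *protocol* is a choice of schedule, encoders and controllers. The *rate* of a set of arcs is the upper limit, as $t\to\infty$, of the number of bits they carry before time $t$, divided by $t$.

**Remark 1.** Each encoder sits at a relative sensor, and everything that reaches a controller is counted. Memory, nonlinear processing and relaying are unrestricted. Bits may be sent in bursts, so the model measures the amount of communication and ignores transmission latency.

### 3.2 The Robust Consensus Problem

For a given protocol, let $\bar H(t)$ be the supremum of $\mathcal H(x(t))$ over all initial states and disturbances allowed by A1.

**Definition 1.** (i) For $\delta>0$, the *gain* of the protocol is $\delta^{-1}\limsup_{t\to\infty}\bar H(t)$.

(ii) For $\delta=0$ and $H_0>0$, its *convergence exponent* is $\liminf_{t\to\infty}\big(-t^{-1}\log\bar H(t)\big)$.

Given link rates $c=(c_e)_{e\in\mathcal E}$, let $\gamma(\mathcal G,c)$ be the infimum of the gain over protocols in which each arc $e$ has rate at most $c_e$. Given $R>0$, let $\Gamma(\mathcal G,R)$ be the infimum over protocols of total rate at most $R$. Our bounds on these quantities hold for all $H_0\ge0$ and $\delta>0$.

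### 3.3 Main Results

Let $c^{\rm in}(S)$ be the sum of $c_e$ over the arcs entering $S$, and put
$$\Lambda=\min\frac{c^{\rm in}(S_1)+\dots+c^{\rm in}(S_m)}{m-1}.$$
The minimum is over all families of $m\ge2$ disjoint nonempty node sets.

**Theorem 1.** *Let $\mathcal G$ be a fixed digraph with link rates $c$, and assume A1–A3. The supremum of the achievable convergence exponents is $\Lambda$. If $\Lambda=0$, no protocol has finite gain. If $\Lambda>0$, then*
$$\frac1{2\Lambda}\le\gamma(\mathcal G,c)\le\frac{9\lceil\log 8N\rceil}{\Lambda}.$$

Both ends are attained in order of magnitude (Section 5.5). Thus the gain depends on a feature of the network that the convergence exponent misses. For bidirectional graphs with a total budget, our main theorem identifies it.

**Theorem 2.** *There is a universal constant $c_\ast>0$ such that, under A1–A3, every fixed connected bidirectional graph and every $R>0$ satisfy*
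$$c_\ast\frac{\mathcal D(\mathcal G)}R\le\Gamma(\mathcal G,R)\le180\frac{\mathcal D(\mathcal G)}R.$$
*The lower bound remains valid if every transmitted bit is immediately made known to all encoders and controllers.*

Equivalently, the least total rate for asymptotic disagreement $\epsilon$ has order $\mathcal D(\mathcal G)\delta/\epsilon$.

**Remark 2.** Our protocols satisfy the estimate (4) below, which has the form of the robust consensus inequality of [1]. In contrast to [1], the bounds $H_0$ and $\delta$ are used in the design.

## 4 Data Rate: Directed Graphs

### 4.1 Key Lemma

A *round* occupies an interval $[t_0,t_0+h)$ and uses one arborescence. Each arc $e$ of the arborescence sends $b_e$ bits at one time in $[t_0,t_0+h/2]$, and parents are served before their children. Suppose that every path from the root satisfies
$$\sum_{e\text{ on the path}}2^{-b_e}\le\kappa\le\tfrac18.\tag{3}$$

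**Lemma 2.** *For any succession of rounds of length $h$ satisfying (3), there are encoders and controllers such that*
$$\mathcal H(x(t))\le(4\kappa)^{\lfloor t/h\rfloor}H_0+9\delta h,\qquad t\ge0.\tag{4}$$

*Proof.* Suppose that $\mathcal H(x(t_0))\le E$ for a known $E$. Put $E'=E+2\delta h$ and $y(t)=x(t_0)+\int_{t_0}^tw$. All controls are zero in the first half of the round, so $x=y$ there.

The root $o$ sets $v_o=0$. The encoder of a tree arc $e=(j,i)$ knows $v_j$. It quantizes the current value of $x_j+v_j-x_i$ uniformly on $[-2E',2E']$, and agent $i$ takes the midpoint of the reported cell as $v_i$. The quantization error is at most $2E'2^{-b_e}$.

By induction along the tree, from the time when $i$ is served,
$$|y_i(t)+v_i-x_o(t_0)|\le\delta(t-t_0)+2E'\sum_{e\text{ on the path to }i}2^{-b_e}.$$
The same induction bounds each quantizer input by $E'+2\kappa E'\le2E'$, so no quantizer saturates.

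In the second half of the round set $u_i=2v_i/h$. Then $x$ is always a convex combination of $y$ and $y+v$, and it ends at $y+v$. We have $\mathcal H(y)\le E'$ and, in the second half,
$$\mathcal H(y+v)\le2\delta h+4\kappa E'\le4\kappa E+3\delta h.$$
Hence $\mathcal H(x)\le E+3\delta h$ throughout the round, and the next round may use the bound $4\kappa E+3\delta h$. After $k$ rounds this bound is at most $(4\kappa)^kH_0+6\delta h$. This proves (4). $\square$

### 4.2 Proof of Theorem 1

*(Achievability.)* Let $\Lambda>0$. For large $P$, replace each arc $e$ by $\lfloor Pc_e\rfloor$ copies. By Lemma 1, there are $k=\lfloor P\Lambda-|\mathcal E|\rfloor$ arc-disjoint arborescences. Use them cyclically, with $b\ge\log 8N$ bits per arc and $h=bP/k$. Each arc then has rate at most $c_e$, and (3) holds with $\kappa=N2^{-b}$.

As $P\to\infty$, we have $h\to b/\Lambda$. Taking $b=\lceil\log8N\rceil$ in Lemma 2 gives the upper bound on the gain. For $\delta=0$, the exponent is at least $(b-\log4N)/h$, which tends to $\Lambda$ as $b,P\to\infty$. If $\Lambda=0$, zero control achieves exponent zero.

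*(Converse.)* Let $S_1,\dots,S_m$ attain $\Lambda$. Consider initial states and disturbances that are constant across each $S_l$. By induction along the schedule, the bits entering these sets determine all bits sent inside them and all controls of their members.

Let $\xi\in\mathbb R^N$ equal $\zeta_l$ on $S_l$ for $l<m$, and zero elsewhere. First take $w=0$ and $x(0)=\xi$, with $\zeta\in[0,H_0]^{m-1}$. If two parameters produce the same entering bits before time $t$, they differ by at most $2\bar H(t)$ in every coordinate. There are at most $(m-1)(\Lambda+o(1))t$ such bits. Comparing volumes gives
$$2\bar H(t)\ge H_02^{-(\Lambda+o(1))t},$$
so the exponent is at most $\Lambda$.

Now let $\delta>0$, and fix $h,\eta>0$. Infinitely many windows $[qh,(q+1)h)$ contain at most $(m-1)(\Lambda+\eta)h$ entering bits. Take $x(0)=0$, with $w=0$ before such a window and $w=\xi/h$ inside it, where $\zeta\in[-\delta h,\delta h]^{m-1}$. The same volume comparison gives
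$$\bar H((q+1)h)\ge\delta h\,2^{-(\Lambda+\eta)h}.$$
The gain is therefore at least $h2^{-\Lambda h}$ for every $h$. Take $h=1/\Lambda$, or let $h\to\infty$ if $\Lambda=0$. $\square$

## 5 Data Rate: Bidirectional Graphs

Throughout this section, $\mathcal G$ is connected and bidirectional, and $o$ is a fixed node.

### 5.1 Proof of Theorem 2: Upper Bound

We grow trees $T_0=\{o\}\subset T_1\subset\cdots$ until all nodes are included. At step $p$, choose a node $v_p$ farthest from $T_{p-1}$, and let $\ell_p$ be its distance. Let $q$ be the smallest index with $\operatorname{dist}(v_p,T_q)=\ell_p$. Add a shortest path from $T_q$ to $v_p$, and call it *branch $p$*. It is also a shortest path from $T_{p-1}$, so it meets that tree only at its first node.

If $q\ge1$, that first node was added with branch $q$, and
$$\ell_q\ge\operatorname{dist}(v_p,T_{q-1})>\ell_p.$$
A path from $o$ in the final tree therefore uses at most one branch of each length.

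Direct the tree away from $o$. Give each arc of a branch of length $\ell$ exactly $4+\lceil3\log\ell\rceil\le5\log2\ell$ bits. Then (3) holds, since
$$\sum_{\ell\ge1}\ell\cdot\frac1{16\ell^3}<\frac18.$$

To count the bits, fix $r$ and select on each branch the nodes at distances $r,2r,\dots$ from its first node. Together with $o$, they form an $r$-separated set, because each branch is a shortest path from the preceding tree. Hence $\nu(r)-1\ge\sum_p\lfloor\ell_p/r\rfloor$, and
$$\mathcal D(\mathcal G)\ge\sum_p\sum_{r\le\ell_p}\frac{\ell_p}{2r}\ge\frac14\sum_p\ell_p\log2\ell_p.$$
A round thus uses at most $20\mathcal D(\mathcal G)$ bits. Lemma 2 with $h=20\mathcal D(\mathcal G)/R$ gives the upper bound. $\square$

### 5.2 Reduction to a Static Problem

**Definition 2.** A *scheme* of length $b$ consists of arcs $(j_t,i_t)$ and binary-valued Borel maps $\phi_t$, for $1\le t\le b$. The *transcript* $M=(M_1,\dots,M_b)$ of $\xi\in\mathbb R^N$ is defined by
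$$M_t=\phi_t(\xi_{j_t}-\xi_{i_t},M_{<t}).$$
The scheme is *accurate* if any $\xi,\xi'\in[-3,3]^N$ with the same transcript satisfy $\mathcal H(\xi-\xi')\le1$.

Induction on $t$ gives the following *cut-and-paste property*. Suppose that, for each edge, the difference of $\xi'$ across that edge equals the corresponding difference of some vector with transcript $M$. Then $\xi'$ has transcript $M$.

**Proposition 1.** *Every accurate scheme has length at least $c_0\mathcal D(\mathcal G)$, where $c_0>0$ is universal.*

We first deduce the lower bound of Theorem 2. Consider a protocol of total rate at most $R$ and finite gain. Choose $\epsilon>\limsup\bar H(t)$ and put $h=6\epsilon/\delta$. There are arbitrarily late windows of length $h$ containing at most $2Rh$ bits. Fix one at whose end $\bar H\le\epsilon$.

Take $x(0)=0$, with $w=0$ before the window and $w=2\epsilon\xi/h$ inside it. This is admissible for $|\xi|\le3$. The earlier bits determine all earlier controls. Each bit in the window is therefore a function of the earlier bits and of one difference $\xi_j-\xi_i$, so these bits form a scheme.

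If $\xi$ and $\xi'$ have the same transcript, the two final states differ by $2\epsilon(\xi-\xi')$. Both have disagreement at most $\epsilon$, so the scheme is accurate. Proposition 1 gives
$$12R\epsilon/\delta\ge c_0\mathcal D(\mathcal G).$$
The argument also applies when all bits are public. It remains to prove Proposition 1.

### 5.3 Key Lemmas

Put $\rho_0=1$ and, for $k\ge1$,
$$Q_k=2^{8^{k+1}},\qquad n_k=Q_k^8,\qquad\Delta_k=Q_k^{-6},\qquad\rho_k=(2n_k+1)\rho_{k-1}.$$
The *height* of a node is its distance from $o$. A *slab of order $k$* is the subgraph induced by the nodes with heights in $[q\rho_k,(q+1)\rho_k]$, for an integer $q\ge0$. Its connected components are *blocks* of order $k$. Blocks of different slabs or different orders are regarded as distinct.

A block is *crossing* if it has nodes at both heights $q\rho_k$ and $(q+1)\rho_k$, which we call its bottom and top. Let $\beta_k$ be the number of crossing blocks of order $k$.

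**Lemma 3.** *There is a universal constant $C$ such that*
$$\mathcal D(\mathcal G)\le C\Big(N+\sum_{k\ge1}\rho_k\beta_k\log Q_k\Big).$$

*Proof.* Let $r\ge24\rho_k$, and take an $r$-separated set of size $\nu(r)$. At most one of its points has height less than $r/2$. For every other point $v$, follow a shortest path toward $o$ for $\lfloor r/4\rfloor$ steps. This path completely traverses at least $r/(4\rho_k)-3\ge r/(8\rho_k)$ slabs of order $k$.

Each resulting pair of a point $v$ and a slab specifies a crossing block, namely the one containing that part of the path. The balls $\{v':\operatorname{dist}(v,v')<r/2\}$ are disjoint. There are two cases.

- The block lies inside the ball around $v$. Distinct pairs of this type give distinct blocks, so there are at most $\beta_k$ of them.
- The block leaves the ball. Being connected, it contains a node at each distance from $\lfloor r/4\rfloor$ to $\lceil r/2\rceil-1$ from $v$. Thus at least $r/4$ nodes lie in both the ball and the slab. Each node belongs to at most two slabs, so there are at most $8N/r$ such pairs.

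It follows that
$$\nu(r)-1\le\frac{8\rho_k\beta_k}{r}+\frac{64N\rho_k}{r^2}.$$
Use this for $24\rho_k^2\le r<24\rho_{k+1}^2$, for each $k\ge0$. The second term is then at most $64Nr^{-3/2}$, whose sum is $O(N)$.

The sum of $1/r$ over the $k$th range is at most $1+2\ln(2n_{k+1}+1)$. This is $O(\log Q_k)$ for $k\ge1$ and a constant for $k=0$. Finally, $\beta_0\le N$, and the terms with $r<24$ contribute at most $23N$. $\square$

Now suppose that the transcript $M$ is random. For a set $F$ of bit positions and a random variable $Y$, define
$$I_F(Y)=\sum_{t\in F}I(Y;M_t\mid M_{<t}).$$
This is the information about $Y$ supplied by the bits in $F$. It cannot increase when $Y$ is replaced by a function of $Y$. The next lemma is a form of dependence balance [19].

**Lemma 4.** *Let $I(X;Y)<\infty$, and partition the bit positions into $F_X,F_Y,F$. Suppose that $I(Y;M_t\mid X,M_{<t})=0$ on $F_X$, and that $I(X;M_t\mid Y,M_{<t})=0$ on $F_Y$. Then*
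$$I_F(X,Y)=I_{F\cup F_X}(Y)+I_{F\cup F_Y}(X)+I(X;Y\mid M)-I(X;Y).$$

*Proof.* By the chain rule,
$$I(X;Y\mid M)-I(X;Y)=\sum_t\big[I(X,Y;M_t\mid M_{<t})-I(X;M_t\mid M_{<t})-I(Y;M_t\mid M_{<t})\big].$$
The summand equals $-I(Y;M_t\mid M_{<t})$ on $F_X$ and $-I(X;M_t\mid M_{<t})$ on $F_Y$. Rearranging proves the claim. $\square$

### 5.4 Proof of Proposition 1

We construct a random input under which each block behaves as a chain of slices in series. On average, a slice must supply all the information that the block supplies about its end-to-end difference. Accuracy forces it to supply about $\log Q_k$ further bits. The proof has five steps.

*Step 1. The random input.*

Choose $K\ge1$ with $\rho_K$ larger than every height. The whole graph is then a single noncrossing block of order $K$.

Consider a block $\mathcal B$ of order $k$, with $1\le k\le K$, and omit the subscripts from $Q_k,n_k,\Delta_k$. Its height interval divides into $2n+1$ intervals of order $k-1$. Its *children* are the blocks of these smaller slabs that it contains. The children in the $a$th smaller slab, counted from the bottom, form *slice $a$* of $\mathcal B$.

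Take independent variables $Z_1,\dots,Z_n$, uniform on $\{-Q,\dots,Q\}$, and $U_1,\dots,U_{2n}$, uniform on $[-1/4,1/4]$. Set
$$d_g=\Delta(Z_g+U_g),\qquad d_{n+g}=\Delta(-Z_g+U_{n+g}),\qquad1\le g\le n.$$
Either of these two increments determines $Z_g$.

The increments $d_1,\dots,d_n$ are independent and centered, with total variance at most $n\Delta^2Q^2=Q^{-2}$. The same holds for $d_{n+1},\dots,d_{2n}$. Applying Kolmogorov's maximal inequality to each half, at the threshold $2/Q$, shows that the event
$$\max_{a\le2n}|d_1+\dots+d_a|\le4/Q\tag{5}$$
has probability at least $1/2$. The *seed* of $\mathcal B$ is $(Z,U)$ conditioned on (5). Different blocks receive independent seeds. An *outcome* is a choice of all seeds, each satisfying its constraint (5).

From the largest order downward, we give each block a base value $z_0$ and a *drop* $s$. Both are zero for the block of order $K$. Given them for $\mathcal B$, define
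$$d_{2n+1}=s-\sum_{a\le2n}d_a,\qquad z_a=z_0+d_1+\dots+d_a.$$
A child in slice $a$ has base value $z_{a-1}$. Its drop is $d_a$ if it is crossing, and zero otherwise.

Every block of order $k\ge1$ has
$$|s|\le\Delta_k/4.\tag{6}$$
Indeed, (5) and (6) imply $|d_a|\le5/Q_k$ for all $a$, and $5/Q_k\le\Delta_{k-1}/4$ for $k\ge2$.

Set $\xi_o=0$. For any other node $v$, take the smallest $k$ such that $\rho_k$ does not divide its height. Then $v$ belongs to a unique block of order $k$ and lies $a\rho_{k-1}$ above its bottom, with $1\le a\le2n_k$. Let $\xi_v$ be the value $z_a$ of this block.

Downward induction shows that, in every block, nodes at the bottom have value $z_0$ and nodes at the top have value $z_0+s$. Two facts follow.

- An edge between equal heights has difference zero. Every other edge lies in exactly one block of each order, and its upward difference is the drop of its block of order zero.
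- Each $\xi_v$ is a sum of partial sums of the form in (5), at most one from each order. Hence $|\xi|\le\sum_k4/Q_k<1$.

*Step 2. Information supplied by a block.*

Let $M$ be the transcript of $\xi$. A bit *belongs to* a block if its arc lies in the block and joins different heights. Let $J(\mathcal B)=I_F(s_{\mathcal B})$, where $F$ is the set of bits belonging to $\mathcal B$ and $s_{\mathcal B}$ is its drop. For a noncrossing block, $J(\mathcal B)=0$.

Let $\omega_{\mathcal B}$ consist of the seeds of $\mathcal B$ and its descendants. Let $O_{\mathcal B}$ consist of all other seeds. The edge differences inside $\mathcal B$ are functions of $(s_{\mathcal B},\omega_{\mathcal B})$. All other edge differences, as well as $s_{\mathcal B}$, are functions of $O_{\mathcal B}$.

An event that specifies $M_{<t}$ is an intersection of conditions on individual edge differences. Since $\omega_{\mathcal B}$ and $O_{\mathcal B}$ are independent, the conditional law of $\omega_{\mathcal B}$ given $(O_{\mathcal B},M_{<t})$ depends only on $(s_{\mathcal B},M_{<t})$. We obtain the following.

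**(M1)** If bit $t$ belongs to $\mathcal B$, its law given $(O_{\mathcal B},M_{<t})$ depends only on $(s_{\mathcal B},M_{<t})$.

**(M2)** If bit $t$ does not belong to $\mathcal B$, it is a function of $(O_{\mathcal B},M_{<t})$.

*Step 3. A pair of slices.*

Fix a crossing block $\mathcal B$ of order $k\ge1$, and write $O=O_{\mathcal B}$. Let $F_a$ be the set of bits belonging to the children in slice $a$, and let $J_a$ be the sum of $J$ over these children. Apply (M1) to each child. By data processing,
$$I_{F_a}(Y)\le J_a\tag{7}$$
whenever $Y$ is a function of $O$ and the seed of $\mathcal B$.

Fix $g\le n$, and put
$$g'=n+g,\qquad X=(d_a)_{a\ne g,g'},\qquad W_g=(X,O).$$
The vector $X$ includes $d_{2n+1}$. We claim that
$$I(X;O)\le6,\qquad I(d_g;W_g)\le6,\qquad I(d_{g'};W_g)\le6.\tag{8}$$

First omit the conditioning (5) for $\mathcal B$. Knowing $X$ is equivalent to knowing $s/\Delta-U_g-U_{g'}$ and the seed coordinates other than $Z_g,U_g,U_{g'}$. Those other coordinates are independent of $(O,Z_g,U_g,U_{g'})$.

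By (6), the variable $s/\Delta-U_g-U_{g'}$ lies in an interval of length $3/2$. Its differential entropy given $O$ is at least $\log(1/2)$. Therefore $I(X;O)\le\log3$. Similarly,
$$I(d_g;W_g)=I(U_g;U_g+U_{g'})\le1,$$
and the same holds for $g'$. Restoring the conditioning and using (1) proves (8).

Apply Lemma 4 to $X$ and $O$. Take $F=F_g\cup F_{g'}$, let $F_X$ be the bits of the other slices, and let $F_Y$ be the bits not belonging to $\mathcal B$. The hypotheses follow from (M1) for the children and (M2) for $\mathcal B$. Since $O$ determines $s$, we get
$$I_{F_g\cup F_{g'}}(W_g)\ge J(\mathcal B)-6.\tag{9}$$

Next apply Lemma 4 to $d_{g'}$ and $W_g$. Take $F=F_g$ and $F_X=F_{g'}$, and let $F_Y$ consist of all remaining bits. The hypotheses again follow from (M1) and (M2), because $W_g$ contains $O$ and the increments of all other slices. Since $d_{g'}$ determines $Z_g$, equations (7)–(9) give
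$$J_g\ge J(\mathcal B)+I_{F_{g'}^{\,c}}(Z_g)+I(Z_g;W_g\mid M)-12.$$
Exchanging $g$ and $g'$, and dropping a nonnegative term, gives
$$J_{g'}\ge J(\mathcal B)+I_{F_g^{\,c}}(Z_g)-12.$$
The two complements together cover all bit positions. Adding the inequalities and using the chain rule, we conclude that
$$J_g+J_{n+g}\ge2J(\mathcal B)+I(Z_g;W_g,M)-24.\tag{10}$$

*Step 4. The cost of accuracy.*

At a given outcome, call $g$ *flexible* if another outcome has the same $(W_g,M)$ and a different $Z_g$. We claim that at most $4Q^6$ indices are flexible.

For each flexible $g$, choose such an alternative outcome. Since $W_g$ determines $d_g+d_{n+g}$, the alternative changes $d_g$ by some $\theta_g$ and $d_{n+g}$ by $-\theta_g$, where
$$\Delta/2\le|\theta_g|<1.$$
Suppose that more than $4Q^6$ indices are flexible. Then more than $2Q^6=2/\Delta$ of the $\theta_g$ have the same sign. Among these we can choose a set $A$ with
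$$1<\Big|\sum_{g\in A}\theta_g\Big|\le2.$$

For each $g\in A$, copy from its alternative outcome the variables $Z_g,U_g,U_{n+g}$ and the seeds of all descendants of $\mathcal B$ in slices $g$ and $n+g$. Leave everything else unchanged, and construct $\xi'$ by the formulas of Step 1.

All other increments of $\mathcal B$, including $d_{2n+1}$, keep their values. Hence each edge difference of $\xi'$ comes from the original outcome or from one of the alternatives. By the cut-and-paste property, $\xi'$ has transcript $M$.

Only the constraint (5) of $\mathcal B$ itself can fail, and its partial sums change by at most $2$. Thus $|\xi'|\le3$. Since $\mathcal B$ is crossing, it has a node with value $z_n$. This value changes by more than $1$, while the value at $o$ stays zero. This contradicts accuracy and proves the claim.

Almost surely, the conditional law of $Z_g$ given $(W_g,M)$ is a point mass unless $g$ is flexible. Consequently,
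$$\sum_{g=1}^n\mathsf H(Z_g\mid W_g,M)\le4Q^6\log(2Q+1)\le n.$$
Each value of $Z_g$ has probability at most $2/(2Q+1)$, so $\mathsf H(Z_g)\ge\log Q$. Sum (10) over $g$ and use $\log Q\ge64$. This gives
$$\sum_{\mathcal B'\text{ child of }\mathcal B}J(\mathcal B')\ge2nJ(\mathcal B)+n(\log Q-25)\ge2n\Big(J(\mathcal B)+\frac14\log Q\Big).\tag{11}$$

*Step 5. Summing over scales.*

Let $\Sigma_k$ be the sum of $J$ over all blocks of order $k$. Each bit belongs to at most one block of order zero, so $\Sigma_0\le b$. By (11),
$$\Sigma_{k-1}\ge2n_k\Big(\Sigma_k+\frac14\beta_k\log Q_k\Big).$$
Since $\prod_{l\le k}2n_l\ge\rho_k/2$, iteration yields
$$b\ge\frac18\sum_{k\ge1}\rho_k\beta_k\log Q_k.$$

The edges used by the scheme must also connect all nodes. Otherwise, the zero vector and twice the indicator of a component would have the same transcript. Hence $b\ge N-1\ge N/2$.

Lemma 3 now gives $\mathcal D(\mathcal G)\le10Cb$. This proves Proposition 1 and completes the proof of Theorem 2. $\square$

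### 5.5 Dependence on Dimension

Let $V(r)$ be the smallest size of a ball $\{v':\operatorname{dist}(v,v')<r/2\}$. Disjointness of such balls gives $\nu(r)\le N/V(r)$. For $r$ up to the diameter we have $V(r)\ge r/2$, so
$$N-1\le\mathcal D(\mathcal G)\le2N(1+\ln N).$$

**Example 1.** For a path, $\nu(r)-1=\lfloor(N-1)/r\rfloor$, and hence $\mathcal D\asymp N\log N$. Suppose instead that $V(r)\ge ar^\alpha$ up to the diameter, with $a>0$ and $\alpha>1$ fixed. Then $\mathcal D=O(N)$. In any such family, a constant average rate per agent gives a gain independent of $N$.

**Example 2.** Consider a $p\times\ell$ grid with $p\le\ell$ and $\ell\ge2$. Up to the diameter, $V(r)$ is at least a constant times $r\min\{r,p\}$. The grid also contains an isometric path of $\ell$ nodes. Therefore $\mathcal D\asymp N+\ell\log\ell$, and the least rate per agent for disagreement $\epsilon$ has order
$$\frac\delta\epsilon\Big(1+\frac{\log\ell}{p}\Big).$$
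A long formation loses the logarithmic penalty exactly when its width reaches the order of the logarithm of its length.

**Example 3.** Suppose that the automorphisms of $\mathcal G$ act transitively on its arcs, and that every arc has rate $\bar c$. Using all automorphic images of the tree of Section 5.1 in turn loads the arcs equally. Thus $\gamma\asymp\mathcal D/(|\mathcal E|\bar c)$. The optimal gain has order $(\log N)/\bar c$ on a ring and $1/\bar c$ on a square two-dimensional torus.

**Remark 3.** With unit link rates, an outward star and a directed path both have $\Lambda=1$. The star has gain at most $27$, by Lemma 2 with three bits per arc and $h=3$. The path has gain of order $\log N$, by Theorems 1 and 2. Both ends of the estimate in Theorem 1 are therefore attained in order.

## 6 Application: Switching Graphs

We now let the digraph vary in time, and allow a transmission only when its arc is present. Following [1], the graph is *uniformly quasi-strongly connected* (UQSC) with period $T$ if its union over every interval $[t,t+T)$ is quasi-strongly connected.

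Assume that the whole switching signal is known to the designer. Let $\Gamma_{\rm sw}(N,T,R)$ be the supremum, over these signals, of the infimum of the gain at total rate at most $R$.

**Theorem 3.** *Under A1–A3, with the switching signal known in advance, every $N\ge3$ and all $T,R>0$ satisfy*
$$\Gamma_{\rm sw}(N,T,R)\asymp NT+\frac{N\log N}{R}.$$

*Proof.* *(Upper bound.)* We use the broadcast theorem of El-Hayek, Henzinger and Schmid [22]. In every sequence of $\lceil(1+\sqrt2)N\rceil$ arborescences on $N$ nodes, some node reaches all others by paths whose successive arcs come from strictly later members of the sequence.

Apply this to $3N$ consecutive windows of length $T$. For each node other than the broadcaster, retain an arc by which it is first reached. These arcs form an arborescence that can be served, parents first, within time $3NT$.

Use $b=\lceil\log8N\rceil$ bits per arc and rounds of length
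$$h=\max\{6NT,\;Nb/R\}.$$
The total rate is at most $R$, and Lemma 2 bounds the gain by $9h$.

*(Lower bound.)* Take the directed path $1\to2\to\dots\to N$. Let the arcs $(i,i+1)$ with $i$ odd and those with $i$ even be present alternately, in phases of length $T/2$. This signal is UQSC with period $T$.

Every protocol for it is also a protocol for the fixed bidirectional path. By Theorem 2, its gain is at least a constant times $N\log N/R$.

Next compare two runs that agree until the start of a late phase with odd arcs. From then on, let $w_1=\delta$ in one run and $w_1=-\delta$ in the other, with all other disturbances zero. In the $p$th phase, the arc $(p+1,p+2)$ is absent. By induction, the agents $p+2,\dots,N$ have received the same bits in both runs by the end of that phase.

After $N-2$ phases, $x_N$ is therefore the same in both runs. Agent $1$ receives no bits, so its two states differ by $\delta(N-2)T$. The gain is at least $(N-2)T/2$. Both lower bounds hold for the same signal, and the theorem follows. $\square$

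**Remark 4.** The term $NT$ is consistent with the linear convergence time known for rooted networks with real-valued messages [23]. Theorem 3 adds the communication cost: to reach a worst-case gain of order $NT$, a total rate of order $(\log N)/T$ for the entire network is necessary and sufficient.

## 7 Conclusions

We studied robust consensus with relative sensing, known bounds and scheduled delay-free channels. On a fixed connected bidirectional graph, the product of the total rate and the optimal gain is comparable to a sum of packing numbers. On a fixed directed graph with prescribed link rates, an arborescence packing value gives the exact convergence exponent and determines the gain within a logarithmic factor. For UQSC switching known in advance, connectivity and bit rate contribute separate terms to the worst-case gain.

The constant $c_\ast$ is small and has not been optimized. A constant-factor formula for arbitrary prescribed link rates remains open. Transmission delays and unknown disturbance bounds are not covered.
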